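\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\best}{\operatorname{best}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathbf{A}}

\title{\textbf{Parameterized Approximation Schemes for Minimizing Subsidies in Envy-Free House Allocation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the house allocation problem, each of $n$ agents receives one of $m$ houses, and envy can be removed by paying subsidies. Minimizing the total subsidy is NP-hard. We give two approximation schemes for general utilities. When there are $k$ types of agents, a deterministic algorithm finds an envy-free outcome within a factor $1+\eps$ of the minimum in time $(28/\eps)^k\poly(L,1/\eps)$, where $L$ is the input length and $0<\eps\le1$. The same holds for $k$ types of houses and, more generally, when a max-plus factorization of the utilities with $k$ terms is given. When there are $c=m-n$ spare houses, a randomized algorithm achieves the same factor with probability at least $2/3$ in time $(32/\eps)^{2c}\poly(L,1/\eps)$, with no restriction on the utilities. We also show that the exact problem is W[1]-hard in the number of agent types, and in $c$ even for binary utilities. For these two parameters, a scheme whose exponent of $1/\eps$ is sublinear in the parameter would decide whether a graph $(V,E)$ has a $\kappa$-clique in time $f(\kappa)|V|^{o(\kappa)}$.
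\end{abstract}

\section{Introduction}

A university assigning dormitory rooms, or a city assigning public apartments, must give each applicant exactly one unit. This is the house allocation problem. A standard fairness requirement is envy-freeness (EF), under which nobody would rather have the unit of somebody else. Gan et al.~\cite{gan} showed how to decide in polynomial time whether an EF allocation exists. When none does, the planner can add money. Sufficiently large subsidies always remove envy~\cite{hs}, and the task is to spend as little as possible.

The difficulty lies in deciding which houses to leave empty. Choo et al.~\cite{choo} proved that minimizing the total subsidy is NP-hard. They solved the problem for identical utilities, and for $c=m-n$ spare houses by trying all $\binom{m}{c}$ sets of empty houses. They suggested approximation as a direction for further work. Dai et al.~\cite{dai} extended the hardness to binary utilities and, under the Dense versus Random conjecture, to a polynomial approximation factor. They gave a fixed-parameter algorithm for $k$ types of agents with binary utilities, and an $O(m^7)$-time algorithm for two types with general utilities. General utilities with more than two types were left open.

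The known tractable markets are thus of two kinds: those with few types and those with few spare houses. For general utilities, the first kind is covered only up to two types. For the second kind, the degree of the polynomial grows with every spare house. This leads to the following question.
\begin{quote}
\emph{For general utilities, how close to the minimum subsidy can one get in time whose dependence on the size of the market is a fixed polynomial, when the number of types or the number of spare houses is the parameter?}
\end{quote}
We show that, for both parameters, one can get arbitrarily close, while the exact minimum is W[1]-hard to compute.

\subsection{Our Contributions}

Throughout, $L$ is the length of the input, with utilities written in binary, and $0<\eps\le1$ unless stated otherwise. All approximation guarantees are multiplicative, and all returned outcomes are exactly envy-free.

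\paragraph{W[1]-hardness.}
The exact problem is W[1]-hard in the number of agents, and hence in the number of agent types (Theorem~\ref{thm:hard-types}). So the fixed-parameter algorithm of Dai et al.\ has no exact counterpart for general utilities unless $\mathrm{FPT}=\mathrm{W[1]}$. The problem is also W[1]-hard in the number of spare houses, even for binary utilities (Theorem~\ref{thm:hard-spare}). In both reductions the parameter, namely the number of types or of spare houses, is linear in the clique size $\kappa$. Consequently the linear exponents of $1/\eps$ in the two schemes below cannot be made sublinear unless \textsc{Clique} can be solved in time $f(\kappa)|V|^{o(\kappa)}$ (Corollary~\ref{cor:lower}).

\paragraph{An Approximation Scheme for Few Types.}
For $k$ types of agents with general utilities, we compute a $(1+\eps)$-approximation deterministically in time $(28/\eps)^k\poly(L,1/\eps)$ (Theorem~\ref{thm:types}). The algorithm needs only a representation
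\[
v_i(h)=\max_{t\in[k]}(\alpha_{it}+\gamma_{th})
\]
as part of its input. Such a representation is immediate for $k$ types of agents and for $k$ types of houses. It can also describe markets in which all agents and all houses are different. The structural fact behind the algorithm is that, once the budget has been divided among the $k$ terms, a monotone descent on the agents' utilities never passes below an outcome that respects the division. It remains to guess the division approximately.

\paragraph{An Approximation Scheme for Few Spare Houses.}
For $c$ spare houses and arbitrary utilities, we compute a $(1+\eps)$-approximation with probability at least $2/3$ in time $(32/\eps)^{2c}\poly(L,1/\eps)$ (Theorem~\ref{thm:spare}). The algorithm draws an independent random cap on the subsidy of every house, and runs a simple auction that respects the caps. We prove that the result of the auction is determined by at most $2c$ of the $m$ caps, which allows a sampling argument with no dependence on $m$. The same algorithm gives an $O(1+c/\log m)$-approximation in randomized polynomial time.

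\medskip
In particular, the problem has a polynomial-time approximation scheme when $k=O(\log m)$, and a randomized one when $c=O(\log m)$.

\subsection{Other Related Works}

Subsidies for envy-freeness have been studied most in the setting where agents receive bundles and all goods must be allocated~\cite{hs,brustle,barman}. There it is NP-hard to decide whether any subsidy is needed, so Caragiannis and Ioannidis~\cite{ci} study additive approximation. Bredereck et al.~\cite{bredereck} give parameterized algorithms for allocating goods with individual payments. For house allocation without money, Kamiyama et al.~\cite{kamiyama} and Madathil et al.~\cite{madathil} study the complexity of minimizing envy. Teh et al.~\cite{teh} consider subsidies in online house allocation.

Our algorithms build on several classical ideas. The descent in Section~\ref{sec:types} is modeled on the lattice of competitive prices~\cite{ss} and on the auction of Demange, Gale and Sotomayor~\cite{dgs}, which adjusts prices on minimal overdemanded sets. We show that such an argument survives budgets on \emph{sums} of subsidies. Discarding houses that no feasible outcome can use is the method of Gan et al.~\cite{gan}, and housing markets with price ceilings were studied by Andersson and Svensson~\cite{as}. The probabilistic analysis in Section~\ref{sec:spare} applies the technique of Clarkson and Shor~\cite{cs} and the sampling lemma of G\"artner and Welzl~\cite{gw}. The least number of terms in a max-plus factorization is known as the Barvinok rank~\cite{dss}.

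\section{Preliminaries}
\label{sec:prelim}

An instance consists of agents $N=[n]$, houses $H=\{h_1,\dots,h_m\}$ with $c=m-n\ge0$, and utilities $v_i:H\to\mathbb{Z}_{\ge0}$. Rational utilities can be scaled to integers. Two agents have the same \emph{type} if their utility functions coincide, and two houses have the same type if every agent values them equally. In binary instances we say that $i$ \emph{likes} $h$ if $v_i(h)=1$.

An \emph{allocation} $\A=(A_1,\dots,A_n)$ gives distinct houses to the agents. Its \emph{house set} is $\{A_1,\dots,A_n\}$ and its \emph{welfare} is $\sum_i v_i(A_i)$. It is convenient to attach subsidies to houses, so that $p(h)$ is the amount paid to the holder of $h$.

\begin{definition}[EF Outcome]
An outcome $(\A,p)$ consists of an allocation and a nonnegative function $p$ on its house set. Agent $i$ has utility $u_i=v_i(A_i)+p(A_i)$. The outcome is EF if $u_i\ge v_i(A_j)+p(A_j)$ for all $i,j\in N$. We write $\OPT$ for the minimum of $\sum_i p(A_i)$ over all EF outcomes.
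\end{definition}

\begin{definition}[Envy Graph]
The envy graph of $\A$ is the complete digraph on $N$ in which the edge $(i,j)$ has weight $v_i(A_j)-v_i(A_i)$. We write $\ell(i)$ for the maximum weight of a simple path starting at $i$, where the one-vertex path has weight $0$.
\end{definition}

\begin{theorem}[Halpern and Shah~\cite{hs}]
\label{thm:hs}
An allocation $\A$ is part of an EF outcome if and only if it maximizes welfare among the allocations with the same house set. In that case its envy graph has no cycle of positive weight, the subsidies $p(A_i)=\ell(i)$ make it EF, and all subsidies that make it EF satisfy $p(A_i)\ge\ell(i)$ for every $i$.
\end{theorem}

This theorem and the next two lemmas hold for arbitrary real utilities. The first lemma is known~\cite{barman,choo}. Both are proved in Appendix~\ref{app:prelim}.

\begin{lemma}
\label{lem:least}
For each $S\subseteq H$ with $|S|=n$ there is a function $p^S:S\to\mathbb{R}_{\ge0}$ such that
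\begin{enumerate}[label=(\arabic*)]
\item $(\A,p^S)$ is EF for every welfare-maximizing allocation $\A$ of $S$;
\item every EF outcome $(\A,p)$ with house set $S$ has $p\ge p^S$.
\end{enumerate}
For integer utilities, $p^S$ is integral and can be computed in polynomial time.
\end{lemma}

Put $\cost(S)=\sum_{h\in S}p^S(h)$. Then $\OPT=\min_S\cost(S)$, and it suffices for an algorithm to find a good house set.

\begin{lemma}
\label{lem:stable}
If all differences $v_i(h)-v'_i(h)$ lie in one interval of length $\eta$, then $|\cost_v(S)-\cost_{v'}(S)|\le n^2\eta$ for every $S$ with $|S|=n$.
\end{lemma}

\paragraph{Guessing the Optimum.}
The algorithm of Gan et al.~\cite{gan} handles the case $\OPT=0$. Otherwise $\OPT$ is an integer between $1$ and $n^2\max_{i,h}v_i(h)$, so one of polynomially many powers of two satisfies
\begin{equation}
\label{eq:guess}
\OPT\le B\le2\,\OPT.
\end{equation}
Our algorithms try all these values of $B$ and return the cheapest house set found in any run, or an arbitrary house set if every run fails. We therefore assume~\eqref{eq:guess} in the analysis.

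\section{Hardness}
\label{sec:hard}

We reduce from \textsc{Clique}, which is W[1]-hard in the clique size $\kappa$~\cite{cygan}. Let $G=(V,E)$ be the input graph. We may assume that $3\le\kappa<|V|$ and $E\ne\emptyset$.

\begin{theorem}
\label{thm:hard-types}
From $(G,\kappa)$ one can construct in polynomial time an instance with $\binom{\kappa}{2}+4\kappa$ agents of $2\kappa+1$ types and polynomially bounded utilities, together with an integer $\tau\le|V|^2$, such that $\OPT\le\tau$ if and only if $G$ has a $\kappa$-clique.
\end{theorem}

\begin{proof}[Construction]
Identify $V$ with $[M]$.
\begin{itemize}
\item For each $i\in[\kappa]$ there are two \emph{selector types} $i^+$ and $i^-$, with two agents each. There are also $\binom{\kappa}{2}$ agents of type $0$.
\item For each selector type $s$ and each $x\in[M]$ there are two houses $g_{s,x}$ and $g'_{s,x}$, called the \emph{own} houses of $s$. For $i<j$ and each ordered pair $(x,y)$ of adjacent vertices there is an \emph{edge house} $e(i,x;j,y)$. We say that it has endpoint $x$ at $i$ and endpoint $y$ at $j$.
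\item Each house $h$ that is not an own house of $s$ has a \emph{level} $\lambda_s(h)$. An edge house with endpoint $x$ at $i$ has level $x$ for $i^+$ and level $M+1-x$ for $i^-$. The house $g_{i^+,x}$ has level $M+1-x$ for $i^-$. All other levels are $0$.
\end{itemize}
Number the houses $h_1,\dots,h_m$, and set $\tau=\kappa(M+1)$, $T=\tau+M+1$ and $\Lambda=(m+1)T$. For a selector type $s$ let
\[
v_s(g_{s,x})=\Lambda(x+1),\qquad v_s(g'_{s,x})=\Lambda(x+1)-x,\qquad v_s(h_r)=\Lambda\,\lambda_s(h_r)+Tr\ \text{ for all other }h_r.
\]
Type $0$ values every edge house at $\Lambda$, and every other house $h_r$ at $Tr$.

Within budget $\tau$, each selector type must take a pair $\{g_{s,x},g'_{s,x}\}$, which costs $x$ and permits only houses of level at most $x$ to be allocated. The types $i^+$ and $i^-$ together select one vertex, and type $0$ needs $\binom{\kappa}{2}$ edges among the selected vertices. Encoding a vertex by two opposite coordinates is a standard device; see, for example,~\cite{gkww}. Appendix~\ref{app:hard} gives the verification.
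\end{proof}

\begin{theorem}
\label{thm:hard-spare}
From $(G,\kappa)$ one can construct in polynomial time a binary instance with $c=\kappa$ spare houses and
\[
\OPT=|V|+|E|-\kappa-\mu,
\]
where $\mu$ is the largest number of edges spanned by $\kappa$ vertices of $G$.
\end{theorem}

\begin{proof}[Construction]
There is a house $h_x$ for each $x\in V$, a house $h_e$ for each $e\in E$, and $\kappa+1$ \emph{special} houses. The agents are as follows.
\begin{itemize}
\item For each edge $e=xy$, an agent $a_e$ likes exactly $h_e$, $h_x$ and $h_y$.
\item There are $|V|-\kappa-1$ \emph{vertex agents}, who like exactly the houses $h_x$ with $x\in V$.
\item There are $\kappa+2$ \emph{special agents}, who like exactly the special houses.
\end{itemize}
Thus $n=|V|+|E|+1$ and $m=n+\kappa$. As in the reduction of Dai et al.~\cite{dai}, a shortage of special houses forces a subsidy, which then spreads to other agents. The best choice is to leave $\kappa$ vertex houses empty, and this saves one unit for each edge among them. Appendix~\ref{app:hard} gives the verification.
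\end{proof}

\begin{corollary}
\label{cor:lower}
Let $d$ denote either the number of agent types or the number of spare houses, and let $f$ be computable.
\begin{enumerate}[label=(\arabic*)]
\item Unless $\mathrm{FPT}=\mathrm{W[1]}$, no deterministic algorithm computes a $(1+\eps)$-approximation in time $f(d)\poly(L,1/\eps)$.
\item A scheme with running time $f(d)(1/\eps)^{o(d)}\poly(L)$ yields an algorithm for \textnormal{\textsc{Clique}} with running time $f'(\kappa)|V|^{o(\kappa)}$ for some function $f'$. This algorithm is randomized if the scheme is.
\end{enumerate}
\end{corollary}

\begin{proof}
In both reductions $d\le2\kappa+1$, and $G$ has a $\kappa$-clique if and only if the integer $\OPT$ is at most a known integer $\tau\le|V|^2$. With $\eps=1/(|V|^2+1)$, this holds if and only if the scheme returns a total subsidy below $\tau+1$.
\end{proof}

\section{\texorpdfstring{$k$}{k} Types with General Utilities}
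\label{sec:types}

We work with a structure that includes both agent types and house types.

\begin{definition}[$k$-Factorization]
A $k$-factorization of an instance consists of numbers $\alpha_{it},\gamma_{th}\in\mathbb{Z}\cup\{-\infty\}$ such that
\[
v_i(h)=\max_{t\in[k]}(\alpha_{it}+\gamma_{th})\qquad\text{for all }i\in N,\ h\in H.
\]
The \emph{label} $t(i,h)$ is the smallest index $t$ attaining the maximum. The \emph{load} of $t$ in an outcome $(\A,p)$ is the sum of $p(A_i)$ over the agents $i$ with $t(i,A_i)=t$.
\end{definition}

\begin{example}
\label{ex:types}
With $k$ types of agents, let $\gamma_{th}$ be the value of $h$ to type $t$, and let $\alpha_{it}$ be $0$ if $i$ has type $t$ and $-\infty$ otherwise. The load of $t$ is then the total paid to type $t$. With $k$ types of houses, exchange the roles of agents and houses.

In general, one may think of $k$ ways of using a house. House $h$ has quality $\gamma_{th}$ for use $t$, agent $i$ has a personal taste $\alpha_{it}$ for that use, and each agent picks the use that suits her best. Already for $k=2$, the numbers of agent types and house types are unbounded.
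\end{example}

\subsection{Structural Properties}

Fix an instance with a $k$-factorization, and budgets $b_1,\dots,b_k\ge0$. Utilities may be negative integers in this subsection. For a vector $u\in\mathbb{Z}^N$ of target utilities, define
\[
\pi_u(h)=\min_{i\in N}\bigl(u_i-v_i(h)\bigr).
\]
This is the largest subsidy that $h$ can carry without being envied by an agent who meets her target. A pair $(i,h)$ is \emph{tight at $u$} if $u_i-v_i(h)=\pi_u(h)\ge0$.

\begin{definition}[Servable Set]
A set $J\subseteq N$ is servable at $u$ if there are numbers $x_{ih}\ge0$, supported on the tight pairs with $i\in J$, such that
\[
\sum_h x_{ih}=1\quad(i\in J),\qquad \sum_i x_{ih}\le1\quad(h\in H),\qquad \sum_{(i,h):\,t(i,h)=t}x_{ih}\,\pi_u(h)\le b_t\quad(t\in[k]).
\]
\end{definition}

Servability is tested by a linear program, and every subset of a servable set is servable. Hence, if $N$ is not servable, an inclusion-minimal non-servable set can be found with $n$ further tests. We allow fractional $x$ to keep the test polynomial. The next lemma shows that this loses nothing in the total.

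\begin{lemma}
\label{lem:serve}
If $N$ is servable at $u$, then an EF outcome with total subsidy at most $\sum_t b_t$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Give each tight pair $(i,h)$ the cost $\pi_u(h)$. The vector $x$ is a fractional $N$-saturating matching of cost at most $\sum_t b_t$. By integrality of the bipartite matching polytope, a minimum-cost $N$-saturating matching $\A$ of tight pairs costs no more. Pay $\pi_u(h)\ge0$ for each allocated house $h$. Agent $i$ then has utility $u_i$, and $u_i\ge v_i(h)+\pi_u(h)$ for every $h$.
\end{proof}

The key lemma identifies targets that are certainly too high.

\begin{lemma}
\label{lem:descent}
Let $(\A^*,p^*)$ be an EF outcome with utility vector $u^*$, in which the load of each $t$ is at most $b_t$. Let $u\ge u^*$, and let $J$ be an inclusion-minimal set that is not servable at $u$. Then $u_i>u_i^*$ for every $i\in J$.
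\end{lemma}

\begin{proof}
Suppose that $J_0=\{i\in J:u_i=u_i^*\}$ is nonempty, and put $J_1=J\setminus J_0$. By minimality, some vector $x$ serves $J_1$. We extend $x$ to $J$, which is a contradiction.

Let $i\in J_0$ and $h=A_i^*$. For every agent $j$,
\begin{equation}
\label{eq:tight}
u_j-v_j(h)\ \ge\ u_j^*-v_j(h)\ \ge\ p^*(h)\ =\ u_i-v_i(h).
\end{equation}
So $(i,h)$ is tight at $u$, and $\pi_u(h)=p^*(h)$. Therefore the pairs $(i,A_i^*)$ with $i\in J_0$ serve $J_0$. It suffices to show that these pairs share neither a house nor a label with any tight pair $(j,g)$ where $j\in J_1$.

\emph{Houses.} For $j\in J_1$ the first inequality in~\eqref{eq:tight} is strict. Thus $(j,h)$ is not tight.

\emph{Labels.} Suppose that $t(j,g)=t(i,h)=t$. The four numbers $\alpha_{it},\alpha_{jt},\gamma_{tg},\gamma_{th}$ are then finite. Since $(j,g)$ is tight,
\[
u_j-\alpha_{jt}-\gamma_{tg}=u_j-v_j(g)\le u_i-v_i(g)\le u_i-\alpha_{it}-\gamma_{tg}.
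\]
Hence $u_j\le u_i-\alpha_{it}+\alpha_{jt}$. On the other hand, $j$ does not envy $i$ in $(\A^*,p^*)$, so
\[
u_j^*\ge v_j(h)+p^*(h)\ge\alpha_{jt}+\gamma_{th}+p^*(h)=\alpha_{jt}+u_i^*-\alpha_{it}.
\]
As $u_i^*=u_i$, we get $u_j^*\ge u_j$. This contradicts $j\in J_1$.

Adding the pairs $(i,A_i^*)$, $i\in J_0$, to $x$ with weight one therefore respects every house constraint and every budget, and serves $J$.
\end{proof}

\subsection{The Algorithm}

\paragraph{General Idea.}
We start with targets that are too high, and lower them as long as Lemma~\ref{lem:descent} permits. If subsidies are integers bounded by $Q$, each agent has at most $m(Q+1)$ possible utilities, however large the values of the houses are. So the descent is short. Rounding makes $Q$ polynomial, and the only exponential step is the guess of the $k$ budgets.

\begin{algorithm}[t]
\caption{Descent with Given Budgets}
\label{alg:descent}
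\textbf{Input:} An instance with a $k$-factorization, rational budgets $b_1,\dots,b_k$, and an integer $Q$.\\
\textbf{Output:} An EF outcome, or ``fail''.
\begin{algorithmic}[1]
\STATE For each $i\in N$, let $C_i=\{v_i(h)+z: h\in H,\ z\in\{0,\dots,Q\}\}$ and $u_i\gets\max C_i$;
\WHILE{$N$ is not servable at $u$}
\STATE Find an inclusion-minimal non-servable set $J$, and pick $i\in J$;
\STATE If $u_i=\min C_i$, \textbf{return} ``fail'';
\STATE Replace $u_i$ by the next smaller element of $C_i$;
\ENDWHILE
\STATE \textbf{Return} the outcome given by Lemma~\ref{lem:serve}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:alg1}
Algorithm~\ref{alg:descent} runs in time polynomial in $Q$ and the length of its input. Any outcome it returns is EF and has total subsidy at most $\sum_t b_t$. It does not fail if some EF outcome has all subsidies in $\{0,\dots,Q\}$ and has load at most $b_t$ for every $t$.
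\end{lemma}

\begin{proof}
There are at most $nm(Q+1)$ iterations, each solving at most $n+1$ linear programs. The second claim is Lemma~\ref{lem:serve}. For the third, let $u^*$ be the utility vector of such an outcome. Then $u_i^*\in C_i$ for all $i$, so $u\ge u^*$ holds initially. While $u\ge u^*$, Lemma~\ref{lem:descent} gives $u_i>u_i^*$ for the chosen agent $i$. Thus the algorithm does not fail in that iteration, and $u\ge u^*$ is preserved.
\end{proof}

\begin{theorem}
\label{thm:types}
Given an instance with a $k$-factorization and a rational $\eps\in(0,1]$, a deterministic algorithm computes an EF outcome with total subsidy at most $(1+\eps)\OPT$ in time $(28/\eps)^k\poly(L,1/\eps)$, where $L$ includes the length of the factorization. In particular, this bound holds for every instance with $k$ types of agents, and for every instance with $k$ types of houses.
\end{theorem}

\begin{proof}
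Let $B$ satisfy~\eqref{eq:guess}, and put
\[
\delta=\frac{\eps B}{16n^2},\qquad Q=\Bigl\lceil\frac{32n^2}{\eps}\Bigr\rceil,\qquad \Delta=\frac{4n^2}{k}.
\]
Define rounded utilities by the $k$-factorization
\[
v'_i(h)=\max_{t\in[k]}\bigl(\lfloor\alpha_{it}/\delta\rfloor+\lfloor\gamma_{th}/\delta\rfloor\bigr),
\]
where $-\infty$ is left unchanged. Write $\cost'$ for the cost under $v'$. We have $0\le v_i(h)-\delta v'_i(h)\le2\delta$, so Lemma~\ref{lem:stable} gives
\begin{equation}
\label{eq:round}
|\cost(S)-\delta\cost'(S)|\le2n^2\delta\qquad\text{for every house set }S.
\end{equation}
For each $z\in\mathbb{Z}_{\ge0}^k$ with $\sum_t z_t\le9k/\eps$, run Algorithm~\ref{alg:descent} on $v'$ with budgets $b_t=z_t\Delta$. Among the house sets obtained, return one of least cost under $v$, with the outcome given by Lemma~\ref{lem:least}.

Let $S^*$ be optimal for $v$. By~\eqref{eq:round},
\[
\cost'(S^*)\le\frac{B}{\delta}+2n^2\le\frac{32n^2}{\eps}.
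\]
So under $v'$ there is an EF outcome on $S^*$ with total subsidy $\cost'(S^*)$ and all subsidies in $\{0,\dots,Q\}$. Round its loads up to multiples $z_t\Delta$ of $\Delta$. Then
\[
\sum_t z_t\le\frac{\cost'(S^*)}{\Delta}+k\le\frac{8k}{\eps}+k\le\frac{9k}{\eps},
\]
so this vector $z$ is tried. By Lemma~\ref{lem:alg1}, that run returns a house set $S$ with $\cost'(S)\le\cost'(S^*)+k\Delta$. Applying~\eqref{eq:round} to both $S$ and $S^*$ gives
\[
\cost(S)\le\OPT+4n^2\delta+k\Delta\delta=\OPT+8n^2\delta=\OPT+\frac{\eps B}{2}\le(1+\eps)\OPT.
\]
The number of vectors $z$ is $\binom{\lfloor9k/\eps\rfloor+k}{k}\le(10e/\eps)^k\le(28/\eps)^k$, and each run takes time $\poly(L,1/\eps)$. The last statement follows from Example~\ref{ex:types}.
\end{proof}

\section{Few Spare Houses}
\label{sec:spare}

We now allow arbitrary utilities, and take $c=m-n$ as the parameter. Lemma~\ref{lem:least} solves the case $c=0$, so assume $c\ge1$.

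\subsection{Structural Properties}

Let $\beta:H\to\mathbb{Q}_{\ge0}$ be a vector of \emph{caps}. An outcome is \emph{$\beta$-capped} if $p(h)\le\beta(h)$ for every allocated house $h$. Define the \emph{score} of an allocation as
\[
\Phi_\beta(\A)=\sum_{i\in N}\bigl(v_i(A_i)+\beta(A_i)\bigr).
\]
For $H'\subseteq H$ with $|H'|\ge n$, let $\best(H',\beta)$ be the house set of an allocation within $H'$ of maximum score. Ties are broken by maximizing $\sum 2^{-r}$ over the allocated houses $h_r$. Different house sets have different tie-breaking sums, so $\best(H',\beta)$ is unique. It is computed by one maximum-weight matching.

\begin{algorithm}[t]
\caption{Auction with Given Caps}
\label{alg:auction}
\textbf{Input:} An instance and caps $\beta$.\\
\textbf{Output:} A house set $S$ with $p^S\le\beta$ on $S$, or ``fail''.
\begin{algorithmic}[1]
\STATE $H'\gets H$;
\WHILE{$|H'|\ge n$}
\STATE $S\gets\best(H',\beta)$;
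\STATE If $p^S(h)\le\beta(h)$ for all $h\in S$, \textbf{return} $S$;
\STATE Let $h$ be the house of smallest index in $S$ with $p^S(h)>\beta(h)$;
\STATE Take a welfare-maximizing allocation of $S$, and a maximum-weight simple path in its envy graph that starts at the holder of $h$;
\STATE Delete from $H'$ the house $g$ of the last agent on this path;
\ENDWHILE
\STATE \textbf{Return} ``fail''.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:auction} repeatedly deletes a house that is too attractive for the caps. The choices in line~6 are made by a fixed rule that looks only at the utilities, $S$ and $h$. There are at most $c+1$ rounds, so the running time is polynomial.

\begin{lemma}
\label{lem:delete}
If a $\beta$-capped EF outcome exists, then Algorithm~\ref{alg:auction} does not fail.
\end{lemma}

\begin{proof}
Let $(\A^*,p^*)$ be such an outcome. We show by induction that none of its houses is deleted. Consider a round in which all of them are in $H'$, and suppose that the house $g$ deleted in this round is one of them.

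Let $\A$ be the allocation in line~6. It has maximum score within $H'$. Let $(i_0,\dots,i_r)$ be the path in line~6, so that $A_{i_0}=h$ and $A_{i_r}=g$. Its weight is $p^S(h)>\beta(h)\ge0$, and in particular $r\ge1$. Introduce a new house $\hat g$ with the same utilities as $g$ and with $\beta(\hat g)=0$. Move $i_a$ to $A_{i_{a+1}}$ for $0\le a<r-1$, and move $i_{r-1}$ to $\hat g$. This releases $h$, and gives an allocation $\hat\A$ within $H'\cup\{\hat g\}$ with
\[
\Phi_\beta(\hat\A)=\Phi_\beta(\A)+p^S(h)-\beta(h)>\Phi_\beta(\A).
\]

Now follow the alternating path of $\hat\A$ and $\A^*$ that starts at $f_0=\hat g$. That is, let $j_a$ be the holder of $f_{a-1}$ in $\hat\A$, and let $f_a=A^*_{j_a}$. Both allocations cover all agents, and $\A^*$ does not use $\hat g$. Hence the path ends at a house $f_s$ that is empty in $\hat\A$.

Move each $j_a$ from $f_{a-1}$ to $f_a$. The result is an allocation within $H'$. Put $p^*(\hat g)=p^*(g)$. All of $g,f_1,\dots,f_s$ are allocated in the EF outcome $(\A^*,p^*)$, so
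\[
v_{j_a}(f_a)-v_{j_a}(f_{a-1})\ge p^*(f_{a-1})-p^*(f_a)\qquad(1\le a\le s).
\]
The move therefore changes the score by at least
\[
p^*(g)-p^*(f_s)+\beta(f_s)\ge0.
\]
We have found an allocation within $H'$ whose score exceeds $\Phi_\beta(\A)$, a contradiction.
\end{proof}

The next lemma is where the number of spare houses enters.

\begin{lemma}
\label{lem:certificate}
Suppose that Algorithm~\ref{alg:auction} returns $S$ on caps $\beta$. There is a set $K\subseteq H$ with $|K|\le2c$ such that it also returns $S$ on every $\beta'\ge\beta$ that agrees with $\beta$ on $K$.
\end{lemma}

\begin{proof}
Number the rounds $0,\dots,r$, where $r\le c$. Let $H_a$ and $S_a$ be the values of $H'$ and $S$ in round $a$, and put $R_a=H_a\setminus S_a$. We first show that $R_{a+1}\subseteq R_a$.

Let $g$ be the house deleted in round $a$, and take optimal allocations of $S_a$ and $S_{a+1}$. Their symmetric difference consists of alternating cycles and paths, and each path joins a house of $S_a\setminus S_{a+1}$ to a house of $S_{a+1}\setminus S_a$. Suppose that some path has ends $f\in S_a\setminus S_{a+1}$ and $f'\in S_{a+1}\setminus S_a$ with $f\ne g$. Exchanging the two allocations along this path gives allocations of
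\[
(S_a\setminus\{f\})\cup\{f'\}\subseteq H_a\qquad\text{and}\qquad (S_{a+1}\setminus\{f'\})\cup\{f\}\subseteq H_{a+1}.
\]
The exchange preserves the sum of the two scores and the sum of the two tie-breaking values. But by uniqueness of $\best$, each new allocation is lexicographically worse than the one it replaces. This is impossible. Hence $S_a\setminus S_{a+1}=\{g\}$, and $R_{a+1}\subseteq R_a$ follows.

Let $K$ consist of the $c$ houses of $R_0$ and the at most $c$ houses selected in line~5. Let $\beta'\ge\beta$ agree with $\beta$ on $K$. We show by induction that the runs on $\beta$ and $\beta'$ coincide.

Suppose that both reach round $a$ with the set $H_a$. Since $R_a\subseteq K$, the only houses of $H_a$ whose caps have risen are in $S_a$. No allocation within $H_a$ therefore gains more score than an allocation of $S_a$, and so $\best(H_a,\beta')=S_a$. Every house that exceeds its cap under $\beta'$ also does so under $\beta$. If $a=r$, both runs thus return $S$. If $a<r$, the house selected in line~5 under $\beta$ lies in $K$, so it is still the first house to exceed its cap. Both runs then delete the same house.
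\end{proof}

\subsection{The Algorithm}

\paragraph{General Idea.}
We regard each possible cap on each house as a constraint. The cost of a house set is then nearly proportional to the number of constraints it violates. Imagine a dense random sample of the constraints that an optimal solution satisfies. The auction satisfies the whole sample and depends on only $2c$ of its members, so its output violates few constraints beyond those violated by the optimum. We cannot draw this sample, since we do not know the optimum. Instead we draw a sparse sample of \emph{all} constraints. With a probability that depends only on $c$ and $\eps$, it has the same effect.

\paragraph{One Trial.}
In this subsection $\eps$ may be any positive rational. Let $B$ satisfy~\eqref{eq:guess}, and set
\[
d=2c,\qquad Q=\Bigl\lceil\frac{4n+16d}{\eps}\Bigr\rceil,\qquad \delta=\frac BQ,\qquad q=\frac{8d}{\eps Q}\le\frac12,\qquad \rho=\min\Bigl\{1,\frac\eps8\Bigr\}.
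\]
Let $Z=H\times[Q]$ be the set of constraints. A subset $\Gamma\subseteq Z$ defines the caps
\[
\beta^\Gamma(h)=\delta\cdot\min\bigl(\{j:(h,j)\in\Gamma\}\cup\{Q\}\bigr).
\]
A \emph{trial} puts each element of $Z$ into $\Gamma$ independently with probability $\rho q$, and runs Algorithm~\ref{alg:auction} on $\beta^\Gamma$.

\medskip
For the analysis, let
\[
W(S)=\{(h,j)\in Z: h\in S,\ p^S(h)>j\delta\}
\]
be the set of constraints violated by $S$. If $p^S\le B$ on $S$, then
\begin{equation}
\label{eq:count}
\delta|W(S)|\le\cost(S)\le\delta\bigl(|W(S)|+n\bigr).
\end{equation}
Fix an optimal house set $S^*$, and put $W^*=W(S^*)$ and $Z_0=Z\setminus W^*$. Since $p^{S^*}\le\OPT\le B$, we have $|W^*|\le\OPT/\delta\le Q$.

\begin{lemma}
\label{lem:basis}
For every $\Gamma\subseteq Z_0$ the following hold.
\begin{enumerate}[label=(\arabic*)]
\item Algorithm~\ref{alg:auction} on $\beta^\Gamma$ returns a set $S(\Gamma)$ with $p^{S(\Gamma)}\le B$ and $W(S(\Gamma))\cap\Gamma=\emptyset$.
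\item There is a set $K(\Gamma)\subseteq\Gamma$ with $|K(\Gamma)|\le d$ such that $S(\Gamma')=S(\Gamma)$ whenever $K(\Gamma)\subseteq\Gamma'\subseteq\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The subsidies $p^{S^*}$ respect $\beta^\Gamma$, so the algorithm does not fail, by Lemma~\ref{lem:delete}. Its output respects $\beta^\Gamma$, which gives (1).

For (2), take the set $K$ of Lemma~\ref{lem:certificate}. For each $h\in K$ that occurs in $\Gamma$, put the pair $(h,j)\in\Gamma$ with the smallest $j$ into $K(\Gamma)$. If $K(\Gamma)\subseteq\Gamma'\subseteq\Gamma$, then $\beta^{\Gamma'}\ge\beta^\Gamma$, with equality on $K$.
\end{proof}

\begin{lemma}
\label{lem:dense}
Let $\Gamma_1$ contain each element of $Z_0$ independently with probability $q$. With probability at least $1/2$, we have $\cost(S(\Gamma_1))\le(1+\eps)\OPT$.
\end{lemma}

\begin{proof}
For $z\in Z_0$, let $\mathcal E_z$ be the event that $z\in W(S(\Gamma_1\setminus\{z\}))$. This event is independent of whether $z\in\Gamma_1$.

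Suppose that $\mathcal E_z$ holds and $z\in\Gamma_1$. By Lemma~\ref{lem:basis}(1), $S(\Gamma_1)$ does not violate $z$, so $S(\Gamma_1)\ne S(\Gamma_1\setminus\{z\})$. By Lemma~\ref{lem:basis}(2), this forces $z\in K(\Gamma_1)$. Summing over $z$ gives
\[
q\sum_{z\in Z_0}\Pr[\mathcal E_z]\le\mathbb{E}\,|K(\Gamma_1)|\le d.
\]
If $z\in W(S(\Gamma_1))\cap Z_0$, then $z\notin\Gamma_1$, and so $\mathcal E_z$ holds. Thus the expected size of $W(S(\Gamma_1))\cap Z_0$ is at most $d/q$. By Markov's inequality, this size is at most $2d/q$ with probability at least $1/2$. In that case~\eqref{eq:count} gives
\[
\cost(S(\Gamma_1))\le\delta|W^*|+\frac{2d\delta}{q}+n\delta\le\OPT+\frac{\eps B}{4}+\frac{\eps B}{4}\le(1+\eps)\OPT.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:trial}
A trial returns a house set of cost at most $(1+\eps)\OPT$ with probability at least
\[
\sigma=\tfrac12\,\rho^{d}\,4^{-8d\rho/\eps}.
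\]
\end{lemma}

\begin{proof}
We generate the sample $\Gamma$ in a way that is used only in the analysis. Draw $\Gamma_1$ as in Lemma~\ref{lem:dense}, and keep each of its elements independently with probability $\rho$. Independently, add each element of $W^*$ with probability $\rho q$. The resulting set $\Gamma$ has the correct distribution.

With probability at least $1/2$, the set $S(\Gamma_1)$ has cost at most $(1+\eps)\OPT$. Given any $\Gamma_1$, all of $K(\Gamma_1)$ is kept with probability at least $\rho^d$. Independently, no element of $W^*$ is added with probability at least
\[
(1-\rho q)^Q\ge4^{-\rho qQ}=4^{-8d\rho/\eps},
\]
where we used $1-x\ge4^{-x}$ for $0\le x\le1/2$. When all three events occur, $K(\Gamma_1)\subseteq\Gamma\subseteq\Gamma_1$. The trial then returns $S(\Gamma_1)$ by Lemma~\ref{lem:basis}(2).
\end{proof}

\begin{theorem}
\label{thm:spare}
For instances with $c=m-n$ spare houses and arbitrary utilities, there are randomized algorithms that always return an EF outcome and, with probability at least $2/3$, achieve
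\begin{enumerate}[label=(\arabic*)]
\item total subsidy at most $(1+\eps)\OPT$ in time $(32/\eps)^{2c}\poly(L,1/\eps)$, for any given rational $\eps\in(0,1]$;
\item total subsidy $O(1+c/\log m)\cdot\OPT$ in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Run at least $2/\sigma$ independent trials for each guess of $B$, and return the cheapest house set with the outcome given by Lemma~\ref{lem:least}. By Lemma~\ref{lem:trial}, the result is a $(1+\eps)$-approximation except with probability at most $e^{-2}<1/3$. Each trial takes time $\poly(L,1/\eps)$.

For (1), we have $\rho=\eps/8$, so $\sigma=\frac12(\eps/32)^{2c}$. For (2), take $\eps=8+32c/\lfloor\log_2m\rfloor$. Then $\rho=1$ and $\sigma=\frac12\,2^{-32c/\eps}\ge1/(2m)$, so $4m$ trials suffice.
\end{proof}

\section{Conclusion and Open Problems}

For general utilities, the minimum subsidy is W[1]-hard to compute when the parameter is the number of agent types or the number of spare houses. For either parameter $d$, it can nevertheless be approximated within $1+\eps$ in time $(2/\eps)^{O(d)}\poly(L)$, using randomization in the case of spare houses. The exponent is optimal up to a constant factor unless \textsc{Clique} can be solved in time $f(\kappa)|V|^{o(\kappa)}$.

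Three questions remain. We do not know whether the scheme for spare houses can be derandomized. Theorem~\ref{thm:types} takes the factorization as input, and it would be useful to have a scheme that needs only its existence. Finally, our lower bounds do not cover the number of house types, so an exact fixed-parameter algorithm for that parameter is not excluded.

\begin{thebibliography}{99}
\bibitem{as} T. Andersson and L.-G. Svensson. Non-manipulable house allocation with rent control. \emph{Econometrica}, 82(2):507--539, 2014.
\bibitem{barman} S. Barman, A. Krishna, Y. Narahari, and S. Sadhukhan. Achieving envy-freeness with limited subsidies under dichotomous valuations. In \emph{IJCAI}, pages 60--66, 2022.
\bibitem{bredereck} R. Bredereck, E. Deltl, T. Inamdar, P. Jain, and P. Pandey. Envy-free allocations with individual payments. arXiv:2610.09610, 2026.
\bibitem{brustle} J. Brustle, J. Dippel, V. V. Narayan, M. Suzuki, and A. Vetta. One dollar each eliminates envy. In \emph{EC}, pages 23--39, 2020.
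\bibitem{ci} I. Caragiannis and S. D. Ioannidis. Computing envy-freeable allocations with limited subsidies. In \emph{WINE}, pages 522--539, 2021.
\bibitem{choo} D. Choo, Y. H. Ling, W. Suksompong, N. Teh, and J. Zhang. Envy-free house allocation with minimum subsidy. \emph{Operations Research Letters}, 54:107103, 2024.
\bibitem{cs} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4:387--421, 1989.
\bibitem{cygan} M. Cygan, F. V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{dai} S. Dai, M. Li, X. Wu, and Y. Zhang. The complexity of minimizing subsidies in envy-free house allocation. arXiv:2608.22216, 2026.
\bibitem{dgs} G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. \emph{Journal of Political Economy}, 94(4):863--872, 1986.
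\bibitem{dss} M. Develin, F. Santos, and B. Sturmfels. On the rank of a tropical matrix. In \emph{Combinatorial and Computational Geometry}, MSRI Publications 52, pages 213--242, 2005.
\bibitem{gan} J. Gan, W. Suksompong, and A. A. Voudouris. Envy-freeness in house allocation problems. \emph{Mathematical Social Sciences}, 101:104--106, 2019.
\bibitem{gw} B. G\"artner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25:569--590, 2001.
\bibitem{gkww} P. Giannopoulos, C. Knauer, M. Wahlstr\"om, and D. Werner. Hardness of discrepancy computation and $\eps$-net verification in high dimension. \emph{Journal of Complexity}, 28(2):162--176, 2012.
\bibitem{hs} D. Halpern and N. Shah. Fair division with subsidy. In \emph{SAGT}, pages 374--389, 2019.
\bibitem{kamiyama} N. Kamiyama, P. Manurangsi, and W. Suksompong. On the complexity of fair house allocation. \emph{Operations Research Letters}, 49(4):572--577, 2021.
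\bibitem{madathil} J. Madathil, N. Misra, and A. Sethia. The cost and complexity of minimizing envy in house allocation. arXiv:2406.09744, 2024.
\bibitem{ss} L. S. Shapley and M. Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1:111--130, 1971.
\bibitem{teh} N. Teh, S. Cohen, K. F. Celine, B. Yu, and M. J. Wooldridge. Online house allocation with subsidy. arXiv:2609.29691, 2026.
\end{thebibliography}

\clearpage
\appendix

\section{Missing Proofs in Section~\ref{sec:prelim}}
\label{app:prelim}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:least}}]
Let $(\A,p)$ be EF with house set $S$, and let $\A'$ be any welfare-maximizing allocation of $S$. For each $i$,
\[
v_i(A'_i)+p(A'_i)\le v_i(A_i)+p(A_i).
\]
Summed over $i$, the left side is at least the right side. So every inequality is an equality, and $(\A',p)$ is EF.

Thus all welfare-maximizing allocations of $S$ are made EF by the same functions $p$. By Theorem~\ref{thm:hs}, no other allocation of $S$ can be made EF, and there is a least such function. It is obtained from a maximum-weight matching and a longest-path computation in a graph without positive cycles. For integer utilities, the path weights are integers.
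\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stable}}]
Let $(\A,p)$ be an EF outcome for $v$ on $S$ with total subsidy $\cost_v(S)$. Let $\A'$ maximize welfare on $S$ for $v'$. Define
\[
w_i=\max_{h\in S}\bigl(v'_i(h)+p(h)\bigr),\qquad e_i=w_i-v'_i(A'_i)-p(A'_i)\ge0.
\]
Envy-freeness under $v$ gives $w_i\le v'_i(A_i)+p(A_i)+\eta$. Summing over $i$ and using the optimality of $\A'$, we get $\sum_i e_i\le n\eta$.

In the envy graph of $\A'$ under $v'$, the edge $(i,j)$ has weight
\[
v'_i(A'_j)-v'_i(A'_i)\le e_i+p(A'_i)-p(A'_j).
\]
A simple path starting at $i$ therefore has weight at most $n\eta+p(A'_i)$. By Theorem~\ref{thm:hs}, $\cost_{v'}(S)\le\cost_v(S)+n^2\eta$. The reverse inequality follows by exchanging $v$ and $v'$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:hard}}
\label{app:hard}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard-types}}]
The bounds on the size of the instance are immediate. We have $m\ge n$ because $E\ne\emptyset$, and $\tau\le M^2$ because $\kappa<M$.

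$(\Leftarrow)$ Let $y_1,\dots,y_\kappa$ form a clique. Put $x_{i^+}=y_i$ and $x_{i^-}=M+1-y_i$. Give each selector type $s$ the houses $g_{s,x_s}$ and $g'_{s,x_s}$, with subsidy $x_s$ on the latter. Give type $0$ the houses $e(i,y_i;j,y_j)$ for $i<j$. No other subsidy is paid, so the total is $\tau$.

Both agents of type $s$ have utility $\Lambda(x_s+1)$. Every house held by another type has level at most $x_s$ for $s$. With its subsidy, such a house is worth at most $\Lambda x_s+mT+M<\Lambda(x_s+1)$ to $s$. Agents of type $0$ have utility $\Lambda$. They value the unsubsidized edge houses at $\Lambda$, and every other house with its subsidy at no more than $mT+M<\Lambda$. Hence the outcome is EF.

$(\Rightarrow)$ Consider an EF outcome with total subsidy at most $\tau$. Agents of the same type have equal utilities, so their values for their houses differ by at most $\tau$.

For a selector type $s$, the values of all houses other than the $g'_{s,x}$ are distinct multiples of $T$, and the value of $g'_{s,x}$ is at most $M$ below that of $g_{s,x}$. Since $T-M>\tau$, the two agents of type $s$ hold $g_{s,x_s}$ and $g'_{s,x_s}$ for some $x_s\in[M]$. They receive at least $x_s$ in total. Similarly, type $0$ has at least two agents, and its values for two houses differ by at least $T$ unless both are edge houses. So type $0$ holds $\binom{\kappa}{2}$ edge houses.

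The utility of type $s$ is at most $\Lambda(x_s+1)+\tau$. A house of level greater than $x_s$ is worth at least $\Lambda(x_s+1)+T$ to $s$, so no such house is allocated. Applied to $s=i^-$ and the allocated house $g_{i^+,x_{i^+}}$, this gives $x_{i^+}+x_{i^-}\ge M+1$. As $\sum_s x_s\le\tau=\kappa(M+1)$, equality holds for every $i$.

If an allocated edge house has endpoint $x$ at $i$, then $x\le x_{i^+}$ and $M+1-x\le x_{i^-}$. Hence $x=x_{i^+}$. All $\binom{\kappa}{2}$ allocated edge houses thus have the form $e(i,x_{i^+};j,x_{j^+})$, so such a house exists for every pair $i<j$. The vertices $x_{1^+},\dots,x_{\kappa^+}$ form a clique.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard-spare}}]
For $X\subseteq V$, let $E[X]$ be the set of edges with both ends in $X$.

\emph{Upper bound.} Choose $X$ with $|X|=\kappa$ and $|E[X]|=\mu$, and leave the houses $h_x$ with $x\in X$ empty. Give $h_e$ to $a_e$. Give the remaining $|V|-\kappa$ vertex houses to the vertex agents and one special agent, and give the special houses to the other special agents. Pay $1$ for each allocated vertex house and for each $h_e$ with $e\notin E[X]$. The total is $|V|-\kappa+|E|-\mu$.

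Vertex agents and agents $a_e$ with $e\notin E[X]$ have utility $2$, and no house with its subsidy is worth more. Every other agent has utility $1$ and likes no subsidized house. So the outcome is EF.

\emph{Lower bound.} Take any EF outcome. Let $P$ be the set of allocated non-special houses with subsidy at least $1$. Let $Y$ be the set of agents who like a house in $P$; none of them is special. Let $j$ be the number of non-special agents who hold special houses.

Only $\kappa$ houses are empty, so some special house is allocated, and every special agent has utility at least $1$. At least $j+1$ special agents hold non-special houses, and these houses must lie in $P$. Every agent of $Y$ has utility at least $2$, and hence subsidy at least $1$. So at least $|Y|-j$ agents of $Y$ hold houses in $P$. Therefore
\begin{equation}
\label{eq:hall}
|P|\ge|Y|+1.
\end{equation}

Put $X=\{x\in V:h_x\notin P\}$ and $F=\{e\in E:a_e\in Y\}$. The set $F$ contains every edge outside $E[X]$, and every edge $e$ with $h_e\in P$. In particular, $|P|\le|V|-|X|+|F|$. If $X=V$, then $|P|\le|F|\le|Y|$, contrary to~\eqref{eq:hall}. So $P$ contains a vertex house, $Y$ contains all vertex agents, and $|Y|=|V|-\kappa-1+|F|$. Now~\eqref{eq:hall} gives
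\[
|V|-\kappa+|F|\le|P|\le|V|-|X|+|F|.
\]
Hence $|X|\le\kappa$ and $|E[X]|\le\mu$. The total subsidy is at least
\[
|P|\ge|V|-\kappa+|F|\ge|V|-\kappa+|E|-\mu.\qedhere
\]
\end{proof}

\end{document}
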